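\documentclass[9pt,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hj}{\widehat{\jmath}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\huge A piloted SCORE: near-oracle tuning of hard thresholding\\ and best subset selection in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
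We construct a criterion for choosing among $N$ estimators of a vector observed in white Gaussian noise of known variance $\sigma^2$. The estimators may be discontinuous; we only need to rerun them on perturbed data. With probability $1-\alpha$, the squared error of the selected estimate is at most $1+\eps$ times that of the best one on the observed data, plus a remainder. For fixed $\eps$ and $\alpha$ the remainder is of order $\sigma^2\sqrt{D}\log N$, up to logarithms of $D$, where $\sigma^2 D$ is $3\sigma^2$ plus the squared error of a pilot estimate computed at twice the noise variance. The ambient dimension does not enter the bound. As a consequence, for every dictionary of $Q$ atoms and every signal, the threshold of $\ell^0$-penalized least squares can be selected so that, with probability $1-\alpha$, the prediction error is at most $1+\eps$ times that of the oracle threshold plus $C_{\eps,\alpha}\sigma^2\log^5(eQ)$. Hard thresholding is the orthonormal case. The order $\sqrt D\log N$ cannot be improved when $\log N$ is a suitable multiple of $\sqrt D$.
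\end{abstract}

\section{Introduction}

Let $Y=x_0+W$, where $x_0\in\RR^P$ is unknown, $W\sim\Nn(0,\sigma^2\Id_P)$ and $\sigma$ is known. We are given $N\ge2$ Borel maps $f_1,\dots,f_N:\RR^P\to\RR^P$, typically one algorithm at several values of a threshold. Their losses and the oracle loss are
\[
  L_j=\norm{f_j(Y)-x_0}^2,\qquad L_\star=\min_j L_j .
\]
The aim is to pick from the data an index whose loss is close to $L_\star$. The usual starting point is the identity
\begin{equation}\label{eq:loss}
  L_j=\norm{Y-f_j(Y)}^2-\norm{W}^2+2\dotp{W}{f_j(Y)-x_0}.
\end{equation}
The mean of the inner product is $\sigma^2$ times the degrees of freedom (DOF) of $f_j$ \cite{efron}. For a weakly differentiable $f_j$ with integrable gradient, the divergence estimates the DOF without bias, which gives SURE \cite{stein}. Selection by SURE is known to approach the oracle, under suitable conditions, for linear estimators \cite{li87} and for Lipschitz ones \cite{bz}.

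Our main example is discontinuous. Let $\Phi\in\RR^{P\times Q}$ be a nonzero matrix, which may be a dictionary, a regression design or the operator of an inverse problem. Let $\Pi_S$ be the orthogonal projector on the span of the columns (atoms) indexed by $S$. Best subset selection with threshold $\lambda\ge0$ is
\begin{equation}\label{eq:l0}
  x(y,\lambda)=\Pi_{S}\,y,\qquad S\in\arg\min_{S'}\ \norm{y-\Pi_{S'}y}^2+\lambda^2|S'| ,
\end{equation}
with ties broken first by cardinality and then by a fixed order. For $\Phi=\Id_P$ this is hard thresholding.

For hard thresholding, Deledalle, Peyr\'e and Fadili \cite{score} smooth the jump with a kernel of bandwidth $h$. They obtain a criterion, SCORE, which estimates the risk at a fixed $\lambda$ with error $o(P\sigma^2)$. They propose to select $\lambda$ by minimizing it, and they leave open the choice of $h$ and the extension to other discontinuous estimators and to inverse problems. Even for $\Phi=\Id_P$, an error $o(P\sigma^2)$ does not justify the selection: for a very sparse signal, all the losses worth comparing are themselves $o(P\sigma^2)$.

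Later work gives DOF formulas with boundary terms for certain discontinuous estimators \cite{tib,mh}. Adding noise to the data gives an unbiased risk estimate for any estimator, but at an inflated noise level \cite{tian,olt}. In the orthonormal case, false discovery rate thresholding is asymptotically minimax over sparse classes \cite{abdj}, and sharp adaptation results hold for continuous threshold rules \cite{jz13} and for empirical Bayes \cite{jz09}. For a general $\Phi$, penalized selection and aggregation \cite{bm,rt,bgh,bellec} give oracle inequalities whose remainder is of order $\sigma^2k\log(eQ/k)$ for a model with $k$ atoms. The procedures of \cite{bgh,bellec} accept data-dependent candidates and are the closest to ours in scope. However, this remainder is typically at least as large as the loss of a good $k$-atom fit, so it does not show that the selected loss is close to the oracle loss in ratio.

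We show that the price of selection is essentially the \emph{square root} of this classical remainder, in units of $\sigma^2$. More generally, it is governed by the square root of the loss of any pilot estimate. For \eqref{eq:l0} this gives, in probability, an oracle inequality with leading constant $1+\eps$ and a remainder polylogarithmic in $Q$, with no assumption on $\Phi$ or $x_0$. We know of no earlier result of this kind for a general $\Phi$. The estimate that is returned is one of the original $f_j(Y)$, and it is compared with the best of them on the same realization.

\section{The piloted SCORE}

If $x_0$ is replaced in \eqref{eq:loss} by a vector $z$, and $W$ by $Y-z$, the right-hand side becomes
\begin{equation}\label{eq:score}
  \widehat L_j=\norm{f_j(Y)-z}^2 .
\end{equation}
The common level of the losses cannot in general be estimated more accurately than $\sigma^2\sqrt P$ \cite{li89}, but selection only involves their differences. Call $v/\norm v$ the direction of $v$, the direction of $0$ being $0$. Let $\Uu(y)$ be the set of directions of the vectors $f_i(y)-f_j(y)$, and define the seminorm
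\[
  \norm{v}_y=\max_{u\in\Uu(y)}|\dotp vu|\ \le\ \norm v .
\]
Then
\begin{equation}\label{eq:diff}
  \big|(\widehat L_i-\widehat L_j)-(L_i-L_j)\big|
  =2\,|\dotp{z-x_0}{f_i(Y)-f_j(Y)}|
  \le 2\norm{z-x_0}_Y\big(\sqrt{L_i}+\sqrt{L_j}\big).
\end{equation}
So we need a vector $z$ with $\norm{z-x_0}_Y\ll\sqrt{L_\star}$. The difficulty is that the directions in $\Uu(Y)$ depend on the noise in an arbitrary way.

Let $Z,Z_1,Z_2,\dots$ be independent $\Nn(0,\sigma^2\Id_P)$ vectors, independent of $Y$, and set $Y'=Y+Z$. A \emph{pilot} is any estimate $a$ of $x_0$ computed from $Y'$ and, if desired, further independent randomness. We write
\[
  D=3+\norm{a-x_0}^2/\sigma^2 .
\]
Fix a bandwidth $h\in(0,1)$ and an integer $K\ge2$, and put $\rho=\sqrt{1-h^2}$. Define
\begin{equation}\label{eq:chain}
\begin{aligned}
  X_0&=Y-Z-a, & X_t&=\rho X_{t-1}+\sqrt2\,hZ_t,\\
  Y_t&=\tfrac12(Y'+a+X_t),\qquad & T_t&=a+h^{-2}(X_{t-1}-\rho X_t).
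\end{aligned}
\end{equation}
Thus $Y_0=Y$. The $Y_t$ are perturbed data sets, and $T_t$ will serve as a validation vector for $Y_t$. Given $(Y',a)$, the perturbation leaves the covariance unchanged and only pulls the mean toward the pilot. The law of the data therefore barely changes while $th^2\sqrt D\ll1$. Simply adding white noise would require $th^2\sqrt P\ll 1$.

Let $\ST(s,\tau)=\mathrm{sign}(s)(|s|-\tau)_+$ be soft thresholding, and let
\begin{equation}\label{eq:tau}
  \tau=5\sigma h^{-1}\sqrt{\log(NK)} .
\end{equation}
For $z,y,T\in\RR^P$, define $\Up(z,y,T)=z''$ by the two moves below, with ties broken by a fixed order.
\begin{enumerate}
\item Let $j^\circ$ minimize $\norm{f_j(y)-T}$, let $u$ be the direction of $f_{j^\circ}(y)-z$, and set $z'=z+\ST(\dotp{T-z}{u},\tau)\,u$.
\item Let $u'\in\Uu(y)$ maximize $|\dotp{T-z'}{u'}|$, and set $z''=z'+\ST(\dotp{T-z'}{u'},\tau)\,u'$.
\end{enumerate}
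A \emph{run} with parameters $(h,K)$ draws $n$ uniformly in $\{0,\dots,K-1\}$, independently of everything else. It starts from $z=a$ and applies $z\leftarrow\Up(z,Y_t,T_t)$ for $t=n,n-1,\dots,1$. It thus walks back along the perturbed data sets toward the observed one. We call \eqref{eq:score}, with the resulting $z$, the piloted SCORE.

The ingredients have precedents. Gaussian data are split by adding and subtracting noise in \cite{tian,olt}. The fact that a rough estimate allows one to imitate slightly more informative data, with a square-root gain, underlies sample amplification \cite{amp}. Each move is a relaxation step for linear inequalities \cite{agmon}. Counting corrections by the decrease of a potential is familiar from boosting and regularity lemmas \cite{ttv}, and stopping at a random time from online learning \cite{hw}.

All proofs are in Section~\ref{sec:proof}. We write $\PP'$ for probability conditional on $(Y',a)$. The first theorem concerns a single bandwidth.

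\begin{thm}\label{thm:one}
Let $z$ be the output of a run with parameters $(h,K)$. For all Borel maps $f_1,\dots,f_N$, all $x_0$, every pilot, and all $r\ge0$ and $\gamma\ge4\tau$,
\begin{align*}
 1.\quad &\PP'\big(L_\star\le r^2 \text{ and } \norm{z-x_0}_Y>\gamma\big)\le\frac{8+16r^2/\gamma^2}{K}+Kh^2\sqrt D,\\
 2.\quad &\PP'\big(\norm{z-x_0}>\norm{a-x_0}\big)\le \frac1{K^{2}}+Kh^2\sqrt D .
\end{align*}
\end{thm}

Suppose that $L_\star\le r^2$ with probability tending to one. Then $\norm{z-x_0}_Y/r\to0$ in probability as soon as
\[
  K\to\infty,\qquad Kh^2\sqrt D\to0,\qquad \frac{\sigma^2\log(NK)}{h^2r^2}\to0 .
\]
These conditions play the role of $h\to0$ and $Ph\to\infty$ in \cite{score}. They can be met when $r^2\gg\sigma^2\sqrt D\log N$.

Neither $r$ nor $D$ is known, so we choose the bandwidth by Lepski's method \cite{lepski}. Given $\eps,\alpha\in(0,\frac12]$, set
\[
  \kappa=\Big\lceil\frac{10^4}{\alpha\eps^2}\Big\rceil,\qquad
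  M=\Big\lceil\log_2\Big(\frac{2\norm{a-Y'}^2}{\sigma^2}+\frac{8P}{\alpha}\Big)\Big\rceil,\qquad
  h_m=2^{-m/2},\qquad K_m=\kappa m\quad(m\ge1).
\]
Let $\tau_m$ be the value of \eqref{eq:tau} for $(h_m,K_m)$. For $m<M$, let $z^{(m)}$ be the output of a run with these parameters, all runs sharing the same $Z$ and $a$. Put $z^{(M)}=a$ and
\begin{equation}\label{eq:lepski}
  \widehat m=\min\big\{m\le M:\ \norm{z^{(m)}-z^{(l)}}_Y\le8\tau_l\ \text{ for all } m<l\le M\big\}.
\end{equation}
From now on, \eqref{eq:score} is computed with $z=z^{(\widehat m)}$. Fig.~\ref{fig:algo} gives the whole procedure. Besides the pilot, it evaluates the family at no more than $\kappa M^2$ points.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following holds, with
\[
  \Rem=\frac{C}{\eps^3\alpha^2}\,\sqrt D\,\log\Big(\frac{D}{\eps\alpha}\Big)\log\Big(\frac{N\log D}{\eps\alpha}\Big).
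\]
For all Borel maps $f_1,\dots,f_N$, all $x_0$ and every pilot, with probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
  \big|(\widehat L_i-\widehat L_j)-(L_i-L_j)\big|\le\eps(L_i+L_j)+\sigma^2\Rem\qquad\text{for all } i,j.
\end{equation}
On this event, for every nonempty $J\subset\{1,\dots,N\}$, any minimizer $\hj$ of $\widehat L_j$ over $J$ satisfies
\begin{equation}\label{eq:oracle}
  L_{\hj}\le(1+4\eps)\min_{j\in J}L_j+2\sigma^2\Rem .
\end{equation}
\end{thm}

Three corollaries follow by choosing the pilot. In each of them the procedure is run with $(\eps/8,\alpha/3)$ in place of $(\eps,\alpha)$, and $C_{\eps,\alpha}$ depends only on $\eps$ and $\alpha$. Unless stated otherwise, $J=\{1,\dots,N\}$.

First, a family can be its own pilot. Let $g_1,\dots,g_N$ be Borel estimators meant for the noise level $2\sigma$, for instance $g_j(y)=2f_j(y/2)$. Draw an independent $Z'\sim\Nn(0,2\sigma^2\Id_P)$, and let $a$ be the point closest to $Y'-Z'$ among the $g_j(Y'+Z')$.

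\begin{cor}\label{cor:self}
Let $\bar D=3+\log N+\sigma^{-2}\,\EE\min_j\norm{g_j(x_0+2W)-x_0}^2$. With this pilot, with probability at least $1-\alpha$,
\[
  L_{\hj}\le(1+\eps)L_\star+C_{\eps,\alpha}\,\sigma^2\sqrt{\bar D}\,\log(\bar D)\log(N\log\bar D).
\]
\end{cor}

In the next two corollaries the pilot is \eqref{eq:l0} at a conservative threshold,
\begin{equation}\label{eq:pilot}
  a=x(Y',\lambda_0),\qquad \lambda_0^2=32\sigma^2\log(eQ).
\end{equation}

\begin{cor}\label{cor:sparse}
Let $k_j$ be the least number of atoms whose span contains $f_j(Y)$, with $k_j=\infty$ if there is no such set. For all $\Phi$, $x_0$ and Borel maps $f_1,\dots,f_N$, with probability at least $1-\alpha$,
\[
  L_{\hj}\le\min_j\big\{(1+\eps)L_j+\eps\sigma^2k_j\big\}+C_{\eps,\alpha}\,\sigma^2\log^4(eNQ).
\]
\end{cor}

The price of an atom thus falls from order $\sigma^2\log(eQ/k_j)$ to $\eps\sigma^2$. This covers any finite collection of sparse procedures, such as iterative hard thresholding, matching pursuit, thresholding in a redundant frame, or local minimization of a nonconvex penalty.

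For best subset selection the term $\eps\sigma^2k_j$ can be removed and all thresholds can be searched. For $k=0,\dots,\mathrm{rank}\,\Phi$, take as candidate $f_k(y)=\Pi_Sy$, where $S$ minimizes $\norm{y-\Pi_Sy}$ over $|S|=k$, with ties broken as in \eqref{eq:l0}. Every $x(y,\lambda)$ is one of the $f_k(y)$.

\begin{cor}\label{cor:l0}
Let $\Lambda\subset[0,\infty)$ be nonempty and let $\widehat\lambda$ minimize $\norm{x(Y,\lambda)-z}^2$ over $\Lambda$. For all $\Phi$ and $x_0$, with probability at least $1-\alpha$,
\[
  \norm{x(Y,\widehat\lambda)-x_0}^2\le(1+\eps)\min_{\lambda\in\Lambda}\norm{x(Y,\lambda)-x_0}^2+C_{\eps,\alpha}\,\sigma^2\log^5(eQ).
\]
\end{cor}

In particular, let $Q\to\infty$, and let $\eps$ and $\alpha$ tend to $0$ slowly enough that $C_{\eps,\alpha}=o(\log Q)$. Then the ratio of the selected loss to the oracle loss tends to $1$ in probability along any sequence of matrices and signals for which the oracle loss exceeds $\sigma^2\log^6Q$ with probability tending to one.

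\begin{figure}[t]
\rule{\linewidth}{1.5pt}
\textbf{Algorithm} Selection by the piloted SCORE\\[-1ex]
\rule{\linewidth}{0.5pt}
\begin{algorithmic}[0]
\State \makebox[2.4cm][l]{\textbf{Inputs:}} observation $Y$, estimators $f_1,\dots,f_N$, a pilot rule
\State \makebox[2.4cm][l]{\textbf{Parameters:}} $\sigma^2$, accuracy $\eps$, failure probability $\alpha$
\State Draw $Z$ and compute the pilot $a$ from $Y'=Y+Z$
\For{$m=1,\dots,M-1$}
  \State Draw $n$ uniformly in $\{0,\dots,K_m-1\}$ and generate \eqref{eq:chain} up to time $n$ with $h=h_m$
  \State $z^{(m)}\leftarrow a$
  \For{$t=n,\dots,1$}
    \State $z^{(m)}\leftarrow\Up(z^{(m)},Y_t,T_t)$ with $\tau=\tau_m$
  \EndFor
\EndFor
\State Set $z^{(M)}\leftarrow a$ and choose $\widehat m$ by \eqref{eq:lepski}
\State \Return the estimate $f_j(Y)$ closest to $z^{(\widehat m)}$
\end{algorithmic}
\rule{\linewidth}{0.5pt}
\caption{Selection among discontinuous estimators with an automatic bandwidth.}
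\label{fig:algo}
\end{figure}

\section{Lower bounds and conclusions}

Two examples show that the remainder reflects real obstacles. A selection rule is any function $\hj$ of $Y$ and of independent randomness. In both examples the pilot is $a=0$, so that $D=3+\norm{x_0}^2/\sigma^2$.

\begin{prop}\label{prop:lower}
The following hold for all large $P$.
\begin{enumerate}
\item There are $N$ estimators and a finite set of signals of equal norm, with $D\sim2\log P$ and $\log N\sim7\sqrt D$, such that every selection rule satisfies, for one of these signals,
\[
  \PP\big(L_\star=0\text{ and }L_{\hj}\ge\tfrac14\sigma^2\sqrt D\log N\big)\ge0.9 .
\]
\item There are two estimators and a finite set of signals of equal norm, with $\log D\sim\log P$, such that every selection rule satisfies, for one of these signals,
\[
  \PP\big(L_\star=0\text{ and }L_{\hj}\ge7\sigma^2\log D\big)\ge0.04 .
\]
\end{enumerate}
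\end{prop}

When $D$ is known, take $r=0$, $\gamma=4\tau$, $K=\lceil16/\alpha\rceil$ and $h^2=\alpha/(2K\sqrt D)$ in Theorem~\ref{thm:one}. Together with \eqref{eq:diff}, this shows that outside an event of probability $\alpha$, $L_\star=0$ implies $L_{\hj}\le C_\alpha\sigma^2\sqrt D\log N$. The first example attains this order. The second shows that, even for two estimators, no remainder depending only on $N$, $\eps$ and a small $\alpha$ is possible.

In summary, a rough pilot can take the place of smoothness when tuning an estimator in Gaussian noise, and this remains true when the losses are far below $P\sigma^2$. Several questions are left open. For fixed $N$ our bounds leave a gap between $\log D$ and $\sqrt D$, and the powers of the logarithm in Corollaries~\ref{cor:sparse} and~\ref{cor:l0} are not claimed to be optimal. The guarantees hold in probability and for known $\sigma$. In an inverse problem they concern the prediction error. For a general $\Phi$, the pilot \eqref{eq:pilot} requires the same combinatorial search as best subset selection, whereas Corollary~\ref{cor:self} only needs evaluations of the $f_j$ and $g_j$. The numerical constants have not been optimized, and we report no experiments.

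\section{Proof}\label{sec:proof}

By scaling we take $\sigma=1$. We begin with a deterministic property of the update.

\begin{lem}\label{lem:step}
Let $z''=\Up(z,y,T)$ and $d=\min_j\norm{f_j(y)-x_0}$. Suppose that $|\dotp{T-x_0}{u}|\le\tau$ whenever $u$ is the direction of a difference of two of the points $z,f_1(y),\dots,f_N(y)$. Then
\begin{align}
  \norm{f_{j^\circ}(y)-x_0}&\le d+2\tau,\label{eq:a}\\
  \norm{z''-x_0}^2&\le2d^2+12\tau^2,\label{eq:b}\\
  \norm{z''-x_0}^2&\le\norm{z-x_0}^2-\tfrac12\big(\norm{z-x_0}_y-2\tau\big)_+^2 .\label{eq:c}
\end{align}
Inequality \eqref{eq:a} holds for any $\tau\ge0$ and uses the hypothesis only for $u\in\Uu(y)$.
\end{lem}

\begin{proof}
Write $f_j$ for $f_j(y)$. Since $\norm{f_{j^\circ}-T}\le\norm{f_j-T}$,
\[
  \norm{f_{j^\circ}-x_0}^2-\norm{f_j-x_0}^2\le2\dotp{T-x_0}{f_{j^\circ}-f_j}\le2\tau\big(\norm{f_{j^\circ}-x_0}+\norm{f_j-x_0}\big),
\]
which gives \eqref{eq:a}.

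A move along a direction $u$ is the orthogonal projection on the convex set $\{v:|\dotp{T-v}{u}|\le\tau\}$, and this set contains $x_0$. Hence
\begin{equation}\label{eq:fejer}
  \norm{z'-x_0}^2\le\norm{z-x_0}^2-\norm{z'-z}^2,\qquad
  \norm{z''-x_0}^2\le\norm{z'-x_0}^2-\norm{z''-z'}^2 .
\end{equation}
If $f_{j^\circ}\ne z$, the point $z'$ lies on the line through $z$ and $f_{j^\circ}$. By \eqref{eq:a} this line passes within $d+2\tau$ of $x_0$. The component of $z'-x_0$ along the line is at most $|\dotp{z'-T}{u}|+|\dotp{T-x_0}{u}|\le2\tau$ in absolute value. So
\[
  \norm{z'-x_0}^2\le(d+2\tau)^2+4\tau^2\le2d^2+12\tau^2 .
\]
If $f_{j^\circ}=z$, then $z'=z$ and the same bound follows from \eqref{eq:a}. With \eqref{eq:fejer}, this proves \eqref{eq:b}.

Finally,
\[
  \norm{z''-z'}=\big(\norm{T-z'}_y-\tau\big)_+\ge\norm{z'-x_0}_y-2\tau\ge\norm{z-x_0}_y-\norm{z'-z}-2\tau .
\]
The lengths of the two moves therefore add up to at least $(\norm{z-x_0}_y-2\tau)_+$. The sum of their squares is at least half the square of this quantity, and \eqref{eq:c} follows from \eqref{eq:fejer}.
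\end{proof}

The next lemma contains everything we use about the perturbed data.

\begin{lem}\label{lem:chain}
Under $\PP'$, for $1\le t\le K$:
\begin{enumerate}
\item $T_t$ is independent of $(X_t,\dots,X_K)$. It is Gaussian with covariance $2h^{-2}\Id_P$, and its mean is within $Kh^2\sqrt D$ of $x_0$.
\item The laws of $(X_t,\dots,X_K)$ and $(X_0,\dots,X_{K-t})$ are within $Kh^2\sqrt D$ in total variation.
\end{enumerate}
\end{lem}

\begin{proof}
The vectors $Y+Z$ and $Y-Z$ are independent with law $\Nn(x_0,2\Id_P)$. Put $\nu=x_0-a$. Under $\PP'$, the sequence $(X_t)$ is a time-homogeneous Gaussian Markov chain with $X_t\sim\Nn(\rho^t\nu,2\Id_P)$. Note that $\norm\nu\le\sqrt D$ and $1-\rho^t\le th^2$.

The vector $X_{t-1}-\rho X_t=h^2X_{t-1}-\sqrt2\rho hZ_t$ has mean $h^2\rho^{t-1}\nu$ and covariance $2h^2\Id_P$. Its covariance with $X_t$ is $(2\rho-2\rho)\Id_P=0$, and it is uncorrelated with $Z_{t+1},\dots,Z_K$. It is therefore independent of $(X_t,\dots,X_K)$. The mean of $T_t$ is $x_0-(1-\rho^{t-1})\nu$. This proves statement 1.

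The two sequences in statement 2 have the same transition kernel. Their distance is thus the distance between $\Nn(\rho^t\nu,2\Id_P)$ and $\Nn(\nu,2\Id_P)$, which is at most $(1-\rho^t)\norm\nu/(2\sqrt\pi)\le Kh^2\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We work under $\PP'$ and may assume $Kh^2\sqrt D\le1$. Consider a reference run of full length:
\[
  z_K=a,\qquad z_{t-1}=\Up(z_t,Y_t,T_t)\quad(t=K,\dots,1).
\]
The pair $(z_t,Y_t)$ is a function of $(X_t,\dots,X_K)$. The formulas for $Y_t$, $T_t$ and $\Up$ do not depend on the time index. So the same function, applied to $(X_0,\dots,X_{K-t})$, gives the pair $(z,Y)$ of the actual run when $n=K-t$. By statement 2 of Lemma~\ref{lem:chain}, every Borel set $B$ satisfies
\begin{equation}\label{eq:transfer}
  \PP'\big((z,Y)\in B\big)\le\frac1K\sum_{t=1}^K\PP'\big((z_t,Y_t)\in B\big)+Kh^2\sqrt D .
\end{equation}

Let $G$ be the event that the hypothesis of Lemma~\ref{lem:step} holds at all $K$ steps of the reference run. Step $t$ involves at most $N^2$ directions, up to sign. They are functions of $(X_t,\dots,X_K)$, hence independent of $T_t$. Given such a direction $u$, the variable $\dotp{T_t-x_0}{u}$ is Gaussian with mean in $[-1,1]$ and variance at most $2/h^2$. Since $\tau-1\ge4h^{-1}\sqrt{\log(NK)}$,
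\[
  \PP'(G^c)\le KN^2\exp\big(-h^2(\tau-1)^2/4\big)\le KN^2(NK)^{-4}\le K^{-2}.
\]
On $G$, inequality \eqref{eq:c} shows that $\norm{z_t-x_0}$ never increases as $t$ goes down from $K$. Statement 2 follows from \eqref{eq:transfer}.

For statement 1, call $t\in\{1,\dots,K\}$ \emph{bad} if $\min_j\norm{f_j(Y_t)-x_0}\le r$ and $\norm{z_t-x_0}_{Y_t}>\gamma$. Suppose that $G$ holds. By \eqref{eq:b}, after the first bad step the squared distance to $x_0$ is at most $2r^2+12\tau^2$. By \eqref{eq:c}, it never increases afterwards, and each further bad step lowers it by at least $\frac12(\gamma-2\tau)^2\ge\gamma^2/8$. The number of bad steps is therefore at most
\[
  1+\frac{8(2r^2+12\tau^2)}{\gamma^2}\le7+\frac{16r^2}{\gamma^2}.
\]
Hence $K^{-1}\sum_t\PP'(t\text{ is bad})\le(7+16r^2/\gamma^2)/K+K^{-2}$, and \eqref{eq:transfer} gives statement 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
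By Markov's inequality, $\norm{Y'-x_0}^2\le4P/\alpha$ with probability at least $1-\alpha/2$. Condition on a value of $(Y',a)$ for which this holds. Then $D$ and $M$ are fixed, and
\begin{equation}\label{eq:last}
  \norm{z^{(M)}-x_0}=\norm{a-x_0}\le2^{M/2}\le4\tau_M .
\end{equation}
Let $A=8\kappa\sqrt D/\alpha$, and let $m_1$ be the least integer $m\ge1$ with $2^m\ge A(m+1)$. Then
\begin{equation}\label{eq:sum}
  \sum_{m\ge m_1}K_mh_m^2\sqrt D=\kappa\sqrt D\,(m_1+1)2^{1-m_1}\le\alpha/4 .
\end{equation}
For $m_1\le m<M$, consider the event
\[
  B_m=\big\{\sqrt{L_\star}\le48\tau_m/\eps\ \text{ and }\ \norm{z^{(m)}-x_0}_Y>4\tau_m\big\}.
\]
If $m<2m_1$, we bound its probability by statement 1 of Theorem~\ref{thm:one}. If $m\ge2m_1$, then $4\tau_m\ge2^{m_1}\ge\sqrt D\ge\norm{a-x_0}$, and we use statement 2. Since $\sum_{m_1\le m<2m_1}1/m\le1$, inequality \eqref{eq:sum} gives
\[
  \sum_{m_1\le m<M}\PP'(B_m)\le\frac{8+48^2\eps^{-2}}{\kappa}+\frac{2}{\kappa^2}+\frac\alpha4\le\frac\alpha2 .
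\]
Assume from now on that no $B_m$ occurs. The total probability discarded is at most $\alpha$.

Let $m_2$ be the least $m\ge1$ with $\tau_m\ge\eps\sqrt{L_\star}/48$, and let $m^*=\min(M,\max(m_1,m_2))$. Using \eqref{eq:last}, we have $\norm{z^{(l)}-x_0}_Y\le4\tau_l$ for all $m^*\le l\le M$. As $\tau_m$ increases with $m$, the index $m^*$ satisfies the condition in \eqref{eq:lepski}. So $\widehat m\le m^*$, and
\[
  \norm{z^{(\widehat m)}-x_0}_Y\le\norm{z^{(\widehat m)}-z^{(m^*)}}_Y+4\tau_{m^*}\le12\tau_{m^*}.
\]
Since $\tau_{m+1}\le2\tau_m$, we have $\tau_{m_2}\le\max(\tau_1,\eps\sqrt{L_\star}/24)$. Therefore
\[
  \norm{z^{(\widehat m)}-x_0}_Y\le\max\big(12\tau_{m_1},\ \eps\sqrt{L_\star}/2\big).
\]
Insert this in \eqref{eq:diff}. If the second term is the larger one, use $L_\star\le\min(L_i,L_j)$. Otherwise use $2b\sqrt L\le\eps L+b^2/\eps$ with $b=12\tau_{m_1}$. In both cases the left-hand side of \eqref{eq:main} is at most
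\[
  \eps(L_i+L_j)+288\,\tau_{m_1}^2/\eps .
\]

It remains to bound $\tau_{m_1}^2=25\cdot2^{m_1}\log(N\kappa m_1)$. By minimality, $2^{m_1}<2Am_1$. Also $m_1\ge4$, so $m_1\le2^{m_1/2}$. These two facts give $m_1\le2\log_2(2A)$ and $2^{m_1}\le4A\log_2(2A)$. As $A$ is at most a universal constant times $\sqrt D/(\eps\alpha)^2$, we obtain $288\tau_{m_1}^2/\eps\le\Rem$ for a universal $C$. This proves \eqref{eq:main}.

For $j\in J$ we have $\widehat L_{\hj}\le\widehat L_j$, so \eqref{eq:main} gives $(1-\eps)L_{\hj}\le(1+\eps)L_j+\Rem$. Since $\eps\le\frac12$, this implies \eqref{eq:oracle}.
\end{proof}

In the proofs of the corollaries, $C$ depends only on $\eps$ and $\alpha$ and may change from line to line. With the parameters $(\eps/8,\alpha/3)$, Theorem~\ref{thm:main} gives, with probability at least $1-\alpha/3$ and for all $j\in J$,
\begin{equation}\label{eq:short}
  L_{\hj}-(1+\eps/2)L_j\le C\sqrt D\,\log(D)\log(N\log D)\le C\,D^{4/7}\log N .
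\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:self}]
The vectors $Y'+Z'$ and $Y'-Z'$ are independent with law $\Nn(x_0,4\Id_P)$. Let $\zeta$ be the maximum of $|\dotp{Y'-Z'-x_0}{u}|$ over the directions $u$ of the differences of the $g_j(Y'+Z')$. Given $Y'+Z'$, it is a maximum of at most $N^2$ absolute values of centered Gaussian variables of variance at most $4$. So $\EE\zeta^2\le C\log N$. By \eqref{eq:a},
\[
  \norm{a-x_0}\le\min_j\norm{g_j(Y'+Z')-x_0}+2\zeta .
\]
Thus $\EE D\le C\bar D$, and $D\le C\bar D$ with probability at least $1-\alpha/3$. The first inequality in \eqref{eq:short} concludes.
\end{proof}

For the last two corollaries, put
\[
  \ell=\log(eQ),\qquad b_S=\norm{x_0-\Pi_Sx_0},\qquad \Rr=\min_S\big\{b_S^2+\ell|S|\big\}.
\]
The following bound on the pilot is classical \cite{bm}. We include a proof for completeness.

\begin{lem}\label{lem:pilot}
The pilot \eqref{eq:pilot} satisfies $\norm{a-x_0}^2\le128\Rr+64\log(6/\alpha)$ with probability at least $1-\alpha/3$.
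\end{lem}

\begin{proof}
Let $\xi=Y'-x_0\sim\Nn(0,2\Id_P)$ and $\Omega=\max_S\{\norm{\Pi_S\xi}^2-8\ell|S|\}$. Since $\EE e^{\norm{\Pi_S\xi}^2/8}\le2^{|S|/2}$,
\[
  \EE e^{\Omega/8}\le\big(1+\sqrt2/(eQ)\big)^Q\le2 .
\]
So $\Omega\le8\log(6/\alpha)$ with probability at least $1-\alpha/3$. Let $S$ be the set selected by the pilot, let $S^*$ attain $\Rr$, and let $x^*=\Pi_{S^*}x_0$. By the definition of $S$,
\[
  \norm{a-x_0}^2+32\ell|S|\le b_{S^*}^2+32\ell|S^*|+2\dotp{\xi}{a-x^*}.
\]
Moreover,
\[
  2\dotp{\xi}{a-x^*}\le4\norm{\Pi_{S\cup S^*}\xi}^2+\tfrac14\norm{a-x^*}^2
  \le4\Omega+32\ell(|S|+|S^*|)+\tfrac12\norm{a-x_0}^2+\tfrac12b_{S^*}^2 .
\]
Combining the two displays gives $\norm{a-x_0}^2\le128\Rr+8\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
By the definition of $k_j$, we have $\Rr\le L_j+\ell k_j$ for every $j$. On the event of Lemma~\ref{lem:pilot}, it follows that $D\le C\ell(L_j+k_j+1)$. For $k_j<\infty$, Young's inequality bounds the right-hand side of \eqref{eq:short} by
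\[
  C(L_j+k_j+1)^{4/7}\ell^{4/7}\log N\le\tfrac\eps2(L_j+k_j+1)+C\big(\ell^{4/7}\log N\big)^{7/3}.
\]
The last term is at most $C\log^4(eNQ)$.
\end{proof}

To remove the term in $k_j$, we show that a best subset cannot have a loss much smaller than its size, whatever the dictionary.

\begin{lem}\label{lem:size}
For the candidates of Corollary~\ref{cor:l0}, with probability at least $1-\alpha/3$, we have $k\le C\ell(L_k+1)$ for all $k\le\mathrm{rank}\,\Phi$.
\end{lem}

\begin{proof}
For $1\le k\le\mathrm{rank}\,\Phi$, fix a deterministic set $S_k^*$ minimizing $b_S$ over $|S|=k$. We may take its atoms linearly independent, because the span of any $k$ atoms is contained in the span of $k$ independent ones. Let $s=\log(36/\alpha)$, and consider the conditions
\begin{equation}\label{eq:events}
  |\dotp{W}{x_0-\Pi_Sx_0}|\le b_S\sqrt{2\ell|S|+2s}\ \ \text{for all }S,\qquad
  \norm{\Pi_{S_k^*}W}^2\ge k/2-2s\ \ \text{for all }k\ge1 .
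\end{equation}
The first fails with probability at most $\sum_Se^{-\ell|S|-s}\le2e^{-s}$. Since $\EE e^{-\chi_k^2/2}=2^{-k/2}$, the second fails with probability at most $e^{-s}\sum_{k\ge1}(e^{1/4}/\sqrt2)^k\le10e^{-s}$. So both hold with probability at least $1-\alpha/3$.

Fix $k\ge1$. Let $S$ be the set selected by $f_k$ at $Y$, and write $S^*=S_k^*$. Then $L_k=b_S^2+\norm{\Pi_SW}^2$ and $b_{S^*}\le b_S\le\sqrt{L_k}$. For any set $S'$,
\[
  \norm{Y-\Pi_{S'}Y}^2=b_{S'}^2+2\dotp{W}{x_0-\Pi_{S'}x_0}+\norm W^2-\norm{\Pi_{S'}W}^2 .
\]
This quantity is no larger for $S$ than for $S^*$. With \eqref{eq:events}, we get
\[
  k/2-2s\le\norm{\Pi_{S^*}W}^2\le L_k+4\sqrt{2(1+s)\ell kL_k}\le L_k+k/4+32(1+s)\ell L_k .
\]
Hence $k\le132(1+s)\ell(L_k+1)$. The case $k=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l0}]
Here $2\le N\le Q+1$, so $\log N\le\ell$. Let $J$ be the set of cardinalities selected by \eqref{eq:l0} at $Y$ as $\lambda$ ranges over $\Lambda$. This set is random, which is allowed because \eqref{eq:oracle} holds for all $J$ on the same event. On the events of Lemmas~\ref{lem:pilot} and~\ref{lem:size}, for every $k$,
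\[
  D\le C(L_k+\ell k+1)\le C\ell^2(L_k+1).
\]
By Young's inequality, the right-hand side of \eqref{eq:short} is at most
\[
  C(L_k+1)^{4/7}\ell^{15/7}\le\tfrac\eps2(L_k+1)+C\ell^5 .
\]
Minimizing over $k\in J$ gives the result.
\end{proof}

It remains to establish the lower bounds. Let $\bar F$ be the standard Gaussian tail function. In both examples $x_0$ is drawn uniformly from the finite set of signals. A lower bound on the average probability then holds for at least one signal.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For statement 1, let $s=\sqrt{2\log P}$ and $N=\lceil e^{7s}\rceil$, so that $N\le P$ for large $P$. Let $x_0=(s-4)e_I$, where $(e_i)$ is the canonical basis and $I$ is uniform. Let $f_j(y)=(s-4)e_i$, where $y_i$ is the $j$-th largest coordinate of $y$.

The expected number of indices $i\ne I$ with $Y_i\ge s-6$ is at most $Pe^{-(s-6)^2/2}\le e^{6s}=o(N)$. Also $Y_I\ge s-6$ with probability $1-\bar F(2)$. Hence $L_\star=0$ with probability at least $1-\bar F(2)-o(1)$.

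The posterior mode of $I$ is the index of the largest coordinate of $Y$. So any rule finds $I$ with probability at most
\[
  \PP(Y_I>s-2)+\PP\big(\max_{i\ne I}Y_i\le s-2\big)=\bar F(2)+o(1).
\]
When it fails, its loss is $2(s-4)^2\sim\frac27\sqrt D\log N$. Since $\frac27>\frac14$ and $1-2\bar F(2)>0.95$, the statement follows.

For statement 2, define $b$ by $\bar F(b)=1/P$, and let $x_0$ be uniform on $\{-b,b\}^P$. Let $f_1(y)=b\,\mathrm{sign}(y)$. Let $f_2(y)$ be obtained from $f_1(y)$ by changing the sign at the coordinate where $|y_i|$ is smallest. Given $Y$, the posterior probability of $f_1(Y)$ is at least that of $f_2(Y)$. Whatever the rule, the rejected candidate therefore equals $x_0$ with probability at least $\PP(f_2(Y)=x_0)$.

The variables $V_i=\mathrm{sign}((x_0)_i)Y_i$ are independent with law $\Nn(b,1)$. If one of them lies in $[-1/b,0)$ and all the others exceed $1/b$, then $f_2(Y)=x_0$. This has probability
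\[
  P\big(\bar F(b)-\bar F(b+1/b)\big)\big(1-\bar F(b-1/b)\big)^{P-1}\longrightarrow(1-e^{-1})e^{-e}>0.041 .
\]
When the rejected candidate equals $x_0$, we have $L_\star=0$ and $L_{\hj}=4b^2\sim8\log P$. Finally, $\log D=\log(3+Pb^2)\sim\log P$.
\end{proof}

\end{document}
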